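# MAKING LINEAR SKETCHES DUPLICATE-INSENSITIVE: A CHARACTERIZATION BY FRACTIONAL SENSITIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among all aggregates that have a small linear sketch, we determine which can still be approximated in small space when observations may be delivered any number of times. The answer depends on one parameter of the aggregate, its *fractional sensitivity* $\kappa$, which is defined by a packing linear program. No symmetry or monotonicity is assumed. For any aggregate, a $P$-pass streaming algorithm that tolerates duplicates needs $\Omega(\kappa/P)$ bits. Conversely, any linear sketch of $s$ bits can be converted into a mergeable, duplicate-insensitive sketch of size $\tilde O(s^4(\kappa+1)^2)$, with three times the error and a slightly larger failure probability. The converted sketch accepts asynchronous arrivals. It supports any fixed integral decay function, or any bounded integral decomposable decay function chosen at query time. Neither exponent of $\kappa$ can be improved in general. The bounds concern space, with shared randomness free of charge. Merging takes polynomial time when the given sketch is an integer matrix and the hypotheses also hold for real inputs.

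**Key words.** sensor networks, data streams, duplicates, linear sketches, time decay, lower bounds

**AMS subject classifications.** 68P05, 68Q17, 68W20, 68W25

## 1. Introduction.

A network that forwards each reading along several paths can lose many messages without losing the reading. In return, its nodes must combine summaries that overlap in unknown ways. The standard summaries of data streams are linear, so they count a reading once for each path that it takes. Multi-path aggregation therefore relies on *duplicate-insensitive* sketches, whose state depends only on the set of distinct observations [10, 24].

Such sketches have been designed one family of aggregates at a time. Cormode, Tirthapura and Xu [12] gave a single one for sums, quantiles, frequent items and selectivity, which also handles time decay and out-of-order arrivals. Linear sketches are known for a much longer list of aggregates. It is natural to ask how much of that list survives duplication.

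The obvious conversion replaces each counter by an approximate distinct counter. This is not a general method. A linear sketch may depend on exact cancellation or on modular arithmetic, and a small relative error destroys both. The failure of this conversion also says nothing about whether another one could succeed.

We show that there is only one obstruction. Suppose that a random set of extra observations changes the aggregate, although its expected contribution to each value is a tiny fraction of that value's weight. Then no small-space algorithm tolerates duplicates. If no such perturbation exists, every linear sketch for the aggregate can be made duplicate-insensitive and time-decaying.

### 1.1. Problem Formulation.

We use the data model of [12]. An observation $(v,w,t,id)$ has a value $v\in[n]$, a positive integer weight, an integer timestamp and an identifier. Observations with the same identifier are identical. They may arrive repeatedly and in any order. Let $D$ be the set of distinct observations.

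An *integral decay function* $f(w,\text{age})$ takes nonnegative integer values and is non-increasing in the age. At a query time $c$, no earlier than any timestamp, the *decayed histogram* $x\in\mathbb N^n$ is

$$x_v=\sum_{(v,w,t,id)\in D}f(w,c-t).$$

We consider three settings. In each, $m\ge2$ is a known bound on the total weight.

- **(A) No decay.** Here $f(w,\cdot)=w$ and $\sum_D w\le m$.
- **(B) Fixed decay.** Here $f$ is any integral decay function known in advance, and $\sum_D f(w,0)\le m$.
- **(C) Decay chosen at query time.** Here $f(w,\text{age})=w\cdot g(\text{age})$, where the query supplies a non-increasing $g:\mathbb N\to\{0,\dots,G\}$. The bound $G$ is known in advance, and $G\sum_Dw\le m$. The case $G=1$ gives all sliding windows.

DEFINITION 1.1. *A* duplicate-insensitive sketch *has a state determined by $D$ and a shared random string. The state for $D\cup D'$ must be computable from the states for $D$ and $D'$, whether or not these sets overlap.*

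Such a sketch is unaffected by arrival order and by the pattern of merges. Throughout, space means the size of the state kept between updates. Shared randomness is not charged, and inputs and queries do not depend on it.

### 1.2. Aggregates.

An *aggregate* is any map $F$ from $\mathbb N^n$ to a metric space $(Y,\operatorname{dist})$, in which infinite distances are allowed. An *$\epsilon$-approximation* is a point within distance $\epsilon$ of $F(x)$. Relative error corresponds to $\operatorname{dist}(a,b)=|\ln(a/b)|$ on $[0,\infty)$, with $\operatorname{dist}(0,0)=0$. For quantiles and frequent items, $F(x)$ is the distribution function or the normalized histogram, under the maximum norm. We write $|x|=\sum_vx_v$ and compare vectors coordinatewise.

DEFINITION 1.2. *A* composable sketch *of $s\ge1$ bits is a randomly chosen triple: a commutative monoid $M$ with at most $2^s$ elements, a map $\phi:[n]\to M$, and a decoder $\operatorname{dec}:M\to Y$. Its state on $x$ is $\sigma(x)=\sum_vx_v\phi(v)$. It has error $\epsilon$ and failure probability $\delta$ if, for every $x$ with $|x|\le2m$, the point $\operatorname{dec}(\sigma(x))$ is an $\epsilon$-approximation with probability at least $1-\delta$. It is* linear *if $M$ is a group.*

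An integer matrix gives a linear sketch once its counters are reduced modulo a large number. Summaries whose state depends on the arrival order or on the identifiers are not covered by this definition.

DEFINITION 1.3. *Call $d\in\mathbb N^n$* sensitive *at $x$ if $|d|\le m$ and $\operatorname{dist}(F(x+d),F(x))>\epsilon$. The* fractional sensitivity *of $F$ is*

$$\kappa(F,\epsilon,m)=\max_{|x|\le m}\ \max\Big\{\sum_d\lambda_d\ :\ \lambda\ge0,\ \sum_d\lambda_d\,d\le x\Big\},$$

*where $d$ ranges over the vectors sensitive at $x$.*

OBSERVATION 1.4. *Let $\kappa=\kappa(F,\epsilon,m)$. If $|x|\le m$ and a random $d\in\mathbb N^n$ satisfies $\mathsf E\,d\le\beta x$ with $\beta>0$, then*

$$\Pr[d\text{ is sensitive at }x]\le\beta\kappa. \tag{1.1}$$

*If $\kappa>0$, there are an $x$ with $|x|\le m$ and a random $d$, always sensitive at $x$, with $\mathsf E\,d\le x/\kappa$.*

For the first claim take $\lambda_d=\Pr[d]/\beta$. For the second, normalize an optimal $\lambda$.

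### 1.3. Contribution.

We prove two bounds that hold for every aggregate.

1. **A conversion (Theorem 3.9).** A linear sketch of $s$ bits and error $\epsilon_1$ yields a duplicate-insensitive sketch of error $\epsilon_1+\epsilon_2$ in each of the settings (A), (B) and (C). It stores $\tilde O(s^4(\kappa+1)^2)$ observations, where $\kappa=\kappa(F,\epsilon_2,m)$. The failure probability rises by an arbitrarily small constant. In setting (A) the given sketch need only be composable.

2. **A lower bound (Theorem 4.3).** Any $P$-pass algorithm that $\epsilon$-approximates $F$ in the presence of duplicates uses $\Omega(\kappa(F,2\epsilon,m)/P)$ bits. This holds for insertion-only streams of length $O(m^2)$, with unit weights, no decay and no merging.

Hence an aggregate with polylogarithmic linear sketches remains tractable under duplication exactly when its fractional sensitivity is polylogarithmic (Corollary 5.1). For such an aggregate, any small-space way of coping with duplicates implies a one-pass sketch that is also mergeable, asynchronous and time-decaying. For example, every nonnegative concave aggregate with small linear sketches has one.

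The conversion does not match the efficiency of [12] on the aggregates treated there. It uses fully random hash functions, and its update time grows linearly with the weight of an observation. In general it merges by exhaustive search. Theorem 3.10 replaces the search by linear programming when the hypotheses hold over the reals.

**Outline of the Paper.** Section 2 reviews related work. Section 3 gives the conversion and Section 4 the lower bound. Section 5 combines them and bounds $\kappa$ for several classes of aggregates. Section 6 concludes.

## 2. Related Work.

Duplicate-insensitive aggregation builds on the distinct counter of Flajolet and Martin [15]. Nath et al. [24] formalized order- and duplicate-insensitivity. Their conditions test a given summary, but do not say which aggregates have one. Considine et al. [10] and Pavan and Tirthapura [25] treated sums. Cormode and Muthukrishnan [11] nested distinct counters inside other summaries to obtain heavy hitters, range sums and frequency moments. Cormode, Tirthapura and Xu [12] added time decay and asynchrony. We borrow their device of splitting an observation into pieces that expire at different times. Cohen [8] reduced concave sublinear frequency statistics to distinct counting, and Chakraborty et al. [7] recently studied triangle counting with repeated edges. We know of no earlier conversion that applies to arbitrary linear sketches.

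Cohen and Strauss [9] introduced general decay functions. Braverman and Ostrovsky [6] and Nagawanshi et al. [23] transform sketches of smooth functions into algorithms for sliding windows and time decay. These transformations do not remove duplicates. Feldman et al. [14] and Li, Nguyen and Woodruff [22] relate streaming algorithms to mergeable and linear sketches, also on streams in which every arrival counts.

Earlier lower bounds under duplication concern particular aggregates. Distinct counting needs $\Omega(1/\epsilon^2)$ bits [17, 27]. Jayram and Woodruff [19] proved an $\Omega(n^{1-1/p})$ bound, in the turnstile model, for the $\ell_p$ norm of a vector of distinct counts. Our lower bound uses the information method of Bar-Yossef et al. [4] and an inequality of Jayram [18]. Its new ingredient is Lemma 4.1.

Definition 1.3 adapts fractional block sensitivity [1, 26] to histograms. A monotone version of that measure appears in the work of Knop et al. [20] on AND-functions. The conversion draws on three known ideas: heavy-tailed random scaling [3], importance sampling [21] in its reverse-time form [5], and the sampling lemma of Gärtner and Welzl [16].

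## 3. Converting a Sketch.

### 3.1. High-level description.

The new sketch is a weighted sample of the data. To answer a query, it feeds this sample to the given sketch and runs the given decoder. The sample depends on the random choices of that sketch, so the decoder's guarantee does not apply to it directly.

For the analysis, imagine adding noise to the whole data set. Split the data into units of weight one, and give each unit a random multiplicity. The multiplicity is usually $1$, but is about $2^j$ with probability proportional to $2^{-j}$. If $\kappa$ is small, the noise is unlikely to change the aggregate. It is also independent of the given sketch, so the decoder works on the noisy data.

Since $M$ is small, most units can be rewritten, inside $M$, as short combinations of units with large multiplicities. We sample each unit with probability proportional to the cost of rewriting it. The sampling error can then be rewritten as a small shift of the large multiplicities. Those multiplicities are random, so the shift barely changes their distribution. Thus the decoder sees almost the same distribution of states on the sample as on the noisy data.

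### 3.2. Formal Description.

**Units.** An observation $(v,w,t,id)$ is split into *units*, each of which carries a copy of the observation. We define when a unit is *live*, and when a unit $b$ *outlives* a unit $e$.

- In (A), the units are $(id,i)$ for $1\le i\le w$. All are live, and each outlives every unit.
- In (B), the units are $(id,i)$ for $1\le i\le f(w,0)$. A unit is live while $i\le f(w,c-t)$. Its expiry is the first time this fails, possibly $\infty$. We say $b$ outlives $e$ if it expires no earlier.
- In (C), the units are $(id,i,\ell)$ for $1\le i\le w$ and $1\le\ell\le G$. A unit is live if $\ell\le g(c-t)$. We say $b$ outlives $e$ if $t_b\ge t_e$ and $\ell_b\le\ell_e$.

In each setting there are at most $m$ units, and $x_v$ is the number of live units of value $v$. Outliving is reflexive and transitive, and a unit that outlives a live unit is live. We write $\phi(e)$ for the image of the value of $e$. We extend $\sigma$ additively to sets of units and to nonnegative integer vectors indexed by units.

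**Parameters.** Let $0<\eta<1$ and $\bar\kappa\ge\max\{1,\kappa(F,\epsilon_2,m)\}$. Put $h=s$ in (A) and (B), and $h=s(1+\ln G)$ in (C). Set

$$L=\lceil\log_2m\rceil,\qquad \gamma=\frac{\eta}{4\bar\kappa L},\qquad \tau=\frac{9shL}{\gamma},\qquad K=\frac{432\,\tau}{\eta^2}.$$

Hashing gives each unit $e$ a uniform number $u_e\in(0,1)$ and a *capacity* $r_e\in\{1,2,4,\dots,2^L\}$, with

$$\Pr[r_e\ge2^j]=\gamma2^{-j}\qquad(1\le j\le L).$$

These variables are independent of each other and of the given sketch. Note that $\mathsf E\,r_e=1+\gamma L/2\le2$. A unit is *heavy* if $r_e\ge2$.

DEFINITION 3.1. *Let $Z$ be a finite set of units. A* relation *for $e$ in $Z$ is a pair $(a,a')$ of nonnegative integer vectors, supported on heavy units of $Z$ that outlive $e$, such that*

$$\phi(e)+\sigma(a)=\sigma(a').$$

*Its* cost *is $\sum_b(a_b+a'_b)/r_b$. Let $\operatorname{price}_Z(e)$ be the least cost of a relation, or $\infty$ if there is none. A heavy unit $e\in Z$ is* basic *if $\operatorname{price}_Z(e)=1/r_e$.*

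Every heavy $e\in Z$ has the trivial relation $(0,\mathbf 1_e)$, so its price is at most $1/r_e$. Define the *importance* and the *sampling factor* of $e$ by

$$\operatorname{imp}_Z(e)=\min\Big\{1,\ r_e\operatorname{price}_Z(e)+\frac1m\Big\},\qquad k_Z(e)=\max\Big\{1,\ \Big\lfloor\frac1{K\operatorname{imp}_Z(e)}\Big\rfloor\Big\}.$$

The state of the new sketch on the set $Z$ of all units of $D$ is

$$S(Z)=\{e\in Z:\ u_e\le1/k_Z(e)\}.$$

Basic units have $k_Z(e)=1$, so they are always kept.

Finally, let $\mathcal T_r$ be the distribution of $2r-1+j$, where the integer $j$ has probability proportional to $\max\{0,r-|j|\}^2$. It is supported on $[r,3r-2]$ and has mean $2r-1$.

> **Algorithm 1: Merge$(S,S')$**
>
> 1. Let $Z\leftarrow S\cup S'$.
> 2. Return $\{e\in Z:u_e\le1/k_Z(e)\}$.

> **Algorithm 2: Query$(S)$**
>
> 1. For each live $e\in S$, draw $y_e$ independently from $\mathcal T_{r_e}$.
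> 2. Let $\hat y_e\leftarrow k_S(e)\,y_e$ for these units, and $\hat y_e\leftarrow0$ for all others.
> 3. Return $\operatorname{dec}(\sigma(\hat y))$.

An observation is inserted by merging in its units one at a time. In (C) this is done in increasing order of $\ell$.

LEMMA 3.2. *A cheapest relation for $e$ in $Z$ is supported on basic units.*

*Proof.* Suppose a cheapest relation $(a,a')$ uses a non-basic unit $b$. Then $b$ has a relation $(p,p')$ of cost less than $1/r_b$. The units in it outlive $b$, and hence $e$. Add $\sigma(p)$ to both sides of the relation for $e$, and replace $\phi(b)+\sigma(p)$ by $\sigma(p')$. If $a'_b\ge1$, this gives the relation $(a+p,\ a'-\mathbf 1_b+p')$. If $a_b\ge1$, it gives $(a-\mathbf 1_b+p',\ a'+p)$. Either is cheaper than $(a,a')$, a contradiction. ☐

LEMMA 3.3. *If $S(Z)\subseteq Z'\subseteq Z$, then prices in $Z'$ and in $Z$ agree, and $S(Z')=S(Z)$. Consequently*

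$$S(Z_1\cup Z_2)=S\big(S(Z_1)\cup S(Z_2)\big)=S\big(S(Z_1)\cup Z_2\big),$$

*and the sketch is duplicate-insensitive.*

*Proof.* The set $Z'$ contains all basic units of $Z$, so the prices agree by Lemma 3.2. Hence $S(Z')=S(Z)\cap Z'=S(Z)$.

Enlarging a set can only lower prices, and so can only raise sampling factors. Therefore $S(Z_1\cup Z_2)\cap Z_i\subseteq S(Z_i)$ for $i=1,2$. Both $S(Z_1)\cup S(Z_2)$ and $S(Z_1)\cup Z_2$ thus lie between $S(Z_1\cup Z_2)$ and $Z_1\cup Z_2$, and the first claim applies. ☐

### 3.3. Size of the Sketch.

Fix the given sketch and a set $Z$ of at most $m$ units. In (B) and (C), assume that $M$ is a group. In (C), assume also that whenever $Z$ contains $(id,i,\ell)$, it contains $(id,i,\ell')$ for all $\ell'<\ell$. The set of units received by any node has this property at all times.

Say that $U\subseteq Z$ *spans* $e$ if $\phi(e)+\sigma(X)=\sigma(X')$ for some sets $X,X'\subseteq U\setminus\{e\}$, each consisting of at most $s$ units that outlive $e$.

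LEMMA 3.4. *Let $U$ contain each unit of $Z$ independently with probability $q>0$. The expected number of units of $Z$ not spanned by $U$ is at most $h/q$.*

*Proof.* Consider first (A) and (B). We claim that at most $s$ members of $U$ are not spanned by $U$. Otherwise take $s+1$ of them. Since $|M|\le2^s$, two different subsets $X,X'$ of these have $\sigma(X)=\sigma(X')$.

In (A), choose any $e$ in the symmetric difference, say $e\in X\setminus X'$. In (B), first cancel $X\cap X'$, and then choose the unit $e$ of $X\cup X'$ that expires earliest, say $e\in X$. In both cases $X\setminus\{e\}$ and $X'$ show that $U$ spans $e$. This contradiction proves the claim.

Whether $U$ spans $e$ is independent of whether $e\in U$. Hence $q\sum_{e\in Z}\Pr[U\text{ does not span }e]\le s$.

In (C), fix $\ell$. Call $(id,i)$ a *column* if $(id,i,\ell)\in Z$. Mark the column if $U$ contains $(id,i,\ell')$ for some $\ell'\le\ell$. Columns are marked independently, with probability

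$$q_\ell=1-(1-q)^\ell\ge\ell q(1-q)^{\ell-1}.$$

Apply the argument for (B) to the columns, ordered by timestamp. It shows that the expected number of columns not spanned by the other marked columns is at most $s/q_\ell$.

If $U$ does not span $(id,i,\ell)$, then two independent events occur. Its column is not spanned by the other marked columns, and $U$ contains no $(id,i,\ell')$ with $\ell'<\ell$. So the expected number of unspanned units with index $\ell$ is at most $(1-q)^{\ell-1}s/q_\ell\le s/(\ell q)$. Summing over $\ell\le G$ completes the proof. ☐

LEMMA 3.5. *Let $T=\sum_{e\in Z}\operatorname{imp}_Z(e)$. Then $\mathsf E\,T\le\tau$ and $\mathsf E\,|S(Z)|\le2K\tau$. For every integer $\rho\ge1$,*

$$\Pr\big[|S(Z)|>69\rho K\tau\big]\le5\cdot2^{-\rho}.$$

*Proof.* **Expectation.** Let $U_j=\{b\in Z:r_b\ge2^j\}$. Put $\theta_e(r)=2s\,2^{-j}$ for the largest $j\in[L]$ such that $U_j$ spans $e$, and $\theta_e(r)=\infty$ if there is none. Then $\operatorname{price}_Z(e)\le\theta_e(r)$. Moreover $\theta_e$ is non-increasing in $r$ and does not depend on $r_e$.

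Let $\Psi(r)=\sum_e\min\{1,2\theta_e(r)\}$, and let $N_j$ count the units not spanned by $U_j$. Then

$$\Psi(r)\le N_1+\sum_{j=2}^L8s\,2^{-j}N_j+4sm2^{-L}.$$

Lemma 3.4 gives $\mathsf E\,N_j\le h2^j/\gamma$, so

$$\mathsf E\,\Psi(r)\le\frac{2h}\gamma+\frac{8sh(L-1)}\gamma+4s\le\frac{8shL}\gamma. \tag{3.1}$$

Since $\mathsf E\,r_e\le2$, the mean of $\min\{1,r_e\theta_e\}$ over $r_e$ is at most $\min\{1,2\theta_e\}$. Therefore $\mathsf E\,T\le\mathsf E\,\Psi+1\le\tau$. Also $1/k_Z(e)\le2K\operatorname{imp}_Z(e)$, so $\mathsf E[\,|S(Z)|\mid r\,]\le2KT$.

**Tail.** We use the following bound. If $X$ is a sum of independent $[0,1]$-valued variables and $\mathsf E X\le\mu$, then $\mathsf E\,2^X\le e^{\mu}$, and hence $\Pr[X>2\mu+\rho]\le2^{-\rho}$.

Color each unit red or blue by a fair coin. Let $r'$ equal $r$ on blue units and $1$ on red units. Its coordinates are independent, with $\Pr[r'_b\ge2^j]=\gamma2^{-j}/2$. So $r'$ stochastically dominates the coordinatewise maximum of $\rho$ independent capacity vectors with parameter $\gamma/(2\rho)$.

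By (3.1) for that parameter, each of these vectors has $\Psi\le4\rho\tau$ with probability at least $1/2$. Since $\Psi$ is non-increasing, $\Psi(r')\le4\rho\tau$ except with probability $2^{-\rho}$.

Given the coloring and $r'$, the variables $\min\{1,r_e\theta_e(r')\}$ for red $e$ are independent. Their means sum to at most $\Psi(r')$, and they dominate $\min\{1,r_e\theta_e(r)\}$. So their sum is at most $8\rho\tau+\rho$, except with total probability $2\cdot2^{-\rho}$.

The same holds with the colors exchanged. Thus $T\le16\rho\tau+2\rho+1\le17\rho\tau$, except with probability $4\cdot2^{-\rho}$. Applying the tail bound once more, to the independent choices $u_e$, proves the lemma. ☐

### 3.4. Computing Aggregates Using the Sketch.

Fix $D$, its set of units $Z$, and a query with histogram $x$. In this subsection vectors are indexed by the live units of $Z$. For the analysis, draw $y_e$ from $\mathcal T_{r_e}$ for every live unit, whether or not it is stored. Write $k_e=k_Z(e)$. By Lemma 3.3, Algorithm 2 uses

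$$\hat y_e=k_e\,y_e\,\mathbf 1[u_e\le1/k_e].$$

Call a vector $z$ *good* if $z\ge0$ and $\operatorname{dec}(\sigma(z))$ is within $\epsilon_1+\epsilon_2$ of $F(x)$. Here the given sketch has error $\epsilon_1$ and failure probability $\delta$.

LEMMA 3.6. $\Pr[y\text{ is good}]\ge1-\delta-\eta/2$.

*Proof.* The histogram of $y$ is $x+d$, where $d\ge0$. Since $\mathsf E(y_e-1)=2(\mathsf E\,r_e-1)=\gamma L$, we have $\mathsf E\,d=\eta x/(4\bar\kappa)$. By Markov's inequality, $|d|>m$ with probability at most $\eta/4$. By (1.1), $d$ is sensitive for $\epsilon_2$ with probability at most $\eta/4$.

Otherwise $|x+d|\le2m$, and $F(x+d)$ is within $\epsilon_2$ of $F(x)$. As $d$ is independent of the given sketch, the decoder is then within $\epsilon_1$ of $F(x+d)$ except with probability $\delta$. ☐

Call a live unit *thinned* if $k_e\ge2$. A thinned unit satisfies

$$r_e\operatorname{price}_Z(e)\le\operatorname{imp}_Z(e)\le\frac1{Kk_e}\le\frac12. \tag{3.2}$$

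For each thinned $e$, fix a cheapest relation $(a,a')$ as a function of $r$ and the given sketch, and put $\xi(e)=a'-a$. By Lemma 3.2 this relation is supported on basic units. These are live, because they outlive $e$, and they are not thinned. Define

$$\Delta=\sum_{e\text{ thinned}}(\hat y_e-y_e)\,\xi(e),\qquad\|\Delta\|^2=\sum_b\frac{\Delta_b^2}{r_b^2}.$$

LEMMA 3.7. *We have $\mathsf E\|\Delta\|^2\le\eta^2/48$. With probability at least $1-\eta/4$, both $y+\Delta\ge0$ and $\sigma(\hat y)=\sigma(y+\Delta)$.*

*Proof.* Condition on everything except $u$. The variables $\hat y_e-y_e$ are independent, with mean zero and variance at most $9k_er_e^2$. Also $\|\xi(e)\|\le\operatorname{price}_Z(e)$. By (3.2),

$$\mathsf E_u\|\Delta\|^2\le\sum_{e\text{ thinned}}9k_e\operatorname{imp}_Z(e)^2\le\frac{9T}K.$$

Lemma 3.5 now gives $\mathsf E\|\Delta\|^2\le9\tau/K=\eta^2/48$.

List the thinned units as $e_1,e_2,\dots$, and let $\Delta^{(i)}$ be the sum of the first $i$ terms of $\Delta$. Apply Kolmogorov's maximal inequality in each coordinate, under the same conditioning. Except with probability $4\,\mathsf E\|\Delta\|^2\le\eta/4$,

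$$|\Delta^{(i)}_b|\le r_b/2\quad\text{for all }i\text{ and }b.$$

Assume that this holds. We transform $\hat y$ into $y+\Delta$ without changing $\sigma$. Stage $i$ moves coordinate $e_i$ from $\hat y_{e_i}$ to $y_{e_i}$ in steps of one, using its relation $(a,a')$. A downward step removes $\mathbf 1_{e_i}+a$ and adds $a'$. An upward step does the reverse.

A step preserves $\sigma$ provided that what it removes is present. During stage $i$, each basic coordinate $b$ lies between $y_b+\Delta_b^{(i-1)}$ and $y_b+\Delta_b^{(i)}$. Since $y_b\ge r_b$, it is at least $r_b/2$. By (3.2) the relation has cost at most $1/2$, so $a_b,a'_b\le r_b/2$. Every step is therefore legal, and the final vector is $y+\Delta$. ☐

For distributions $p,q$, write $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. We use these standard facts. The distance $H$ is a metric and is at least the total variation distance. Its square is jointly convex, subadditive on product distributions, and at most the Kullback–Leibler divergence.

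LEMMA 3.8. $\Pr[y+\Delta\text{ is good}]\ge\Pr[y\text{ is good}]-\eta/4$.

*Proof.* Up to translation, the square root of the mass function of $\mathcal T_r$ is

$$\psi(j)=\frac{\max\{0,r-|j|\}}{\sqrt{(2r^3+r)/3}}.$$

Thus $\sum_j(\psi(j+1)-\psi(j))^2=6r/(2r^3+r)\le3/r^2$. By the triangle inequality, translating $\mathcal T_r$ by an integer $j$ moves it by at most $3j^2/r^2$ in $H^2$.

Condition on the given sketch, on $r$ and $u$, and on $y_e$ for the thinned units. This determines $\Delta$ and the set of good vectors. The remaining coordinates $y_b$ are independent with laws $\mathcal T_{r_b}$, and $\Delta$ is supported on them. So the conditional laws of $y$ and $y+\Delta$ are within $\sqrt3\,\|\Delta\|$ in total variation. By Lemma 3.7, the mean of this quantity is at most $\eta/4$. ☐

THEOREM 3.9. *Let $F$ have a composable sketch of $s$ bits, error $\epsilon_1$ and failure probability $\delta$. In settings (B) and (C), assume that the sketch is linear. Let $0<\eta<1$ and $\bar\kappa\ge\max\{1,\kappa(F,\epsilon_2,m)\}$.*

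*Then $F$ has a duplicate-insensitive sketch that answers any fixed query with error $\epsilon_1+\epsilon_2$ and failure probability $\delta+\eta$. The expected number of stored units is*

$$O(s^4\bar\kappa^2\eta^{-4}\log^4m)\ \text{ in (A) and (B)},\qquad O(s^4\bar\kappa^2\eta^{-4}\log^6m)\ \text{ in (C)}.$$

*For $0<\beta<1$, the number is at most $O(\log(2/\beta))$ times this bound, except with probability $\beta$.*

*Proof.* Lemma 3.3 gives duplicate-insensitivity. Lemma 3.5 gives the size, since $K\tau=O(s^2h^2\bar\kappa^2L^4/\eta^4)$ and $G\le m$. By Lemmas 3.6–3.8, $\hat y$ is good except with probability $\delta+\eta/2+\eta/4+\eta/4$. ☐

### 3.5. Faster Computation of Prices.

In a general monoid, we find prices by exhaustive search. Over the reals they are values of linear programs.

THEOREM 3.10. *Let $F$ be defined on $\mathbb R^n_{\ge0}$. Let the given sketch be $x\mapsto Ax$, for a random $k\times n$ integer matrix with entries in $[-Q,Q]$. Suppose that its guarantee holds for all real $x\ge0$ with $|x|\le2m$. Suppose also that (1.1) holds for real-valued $d\ge0$, with error $\epsilon_2$ and constant $\bar\kappa\ge1$.*

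*Then the conclusion of Theorem 3.9 holds with $s=O(k\log(2kQ))$. A merge, or the insertion of a unit, solves one linear program with $k$ equality constraints for each unit involved.*

*Proof.* Allow nonnegative real coefficients in Definition 3.1. Each price is then the value of such a linear program. In Lemma 3.2, scale the substituted relation by the coefficient of $b$. Lemma 3.3 follows as before.

Choose $s$ so that $(2(s+1)Q+1)^k\le2^s$. The subset sums of any $s+1$ columns then take at most $2^s$ values, which is all that Lemmas 3.4 and 3.5 use about the size of $M$.

For heavy units, replace $\mathcal T_r$ by the continuous distribution given by the same formula, and keep $y_e=1$ for the others. We still have $1\le y_e\le3r_e$ and $\mathsf E[y_e\mid r_e]=2r_e-1$. So Lemma 3.6 and the bound on $\mathsf E\|\Delta\|^2$ are unchanged. The identity $\sigma(\hat y)=\sigma(y+\Delta)$ now follows directly from linearity.

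Finally, $\Delta$ is supported on heavy units, and the square root $\psi$ of the new density satisfies $\int(\psi')^2=3/r^2$. Hence Lemma 3.8 holds for real shifts. ☐

## 4. A Lower Bound for Every Aggregate.

Consider an algorithm that makes $P$ passes with $W$ bits of memory. Its next state may depend arbitrarily on its state, the current observation, the pass number and a free random string. Assume that $\kappa=\kappa(F,2\epsilon,m)>0$, and take $x$ and the random vector $d$ from Observation 1.4.

### 4.1. Two Distributions on Streams.

Create $N=|x|$ *slots*, of which $x_v$ have value $v$. Slot $i$, with value $v_i$, receives an independent uniform *tag* $\alpha_i\in[60m^2]$. Let $o_i$ be the unit-weight observation with value $v_i$ and identifier $(v_i,\alpha_i)$.

The *null stream* has $m+1$ blocks, each a set listed in sorted order. Each of the first $m$ blocks includes each slot's observation independently with probability $1/4$. The last block includes all of them.

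A *substitution* $(j,i)$, for $j\le m$, omits slot $i$ from block $j$. It adds to that block an observation $o'_i$ with value $v_i$ and a new independent tag.

The *planted stream* is obtained from the null stream as follows. Draw $d$, viewed as a multiset of values. Assign its elements to distinct blocks by a uniformly random injection into $[m]$. For an element $v$ assigned to block $j$, make the substitution $(j,i)$, where $i$ is a uniformly random slot of value $v$. Such a slot exists because $\mathsf E\,d\le x/\kappa$.

All tags are distinct except with probability $1/30$. When they are, the two streams have histograms $x$ and $x+d$.

### 4.2. The Streams Are Hard to Distinguish.

Fix the algorithm's random string. The *transcript* $\Pi$ lists its states at all block boundaries in all passes. Let $V_j$ list only the states on entering and leaving block $j$. It has at most $2PW$ bits.

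We use the following *rectangle property*. The transcript equals $\pi$ exactly when, for every $j$, the content of block $j$ lies in a set determined by $V_j(\pi)$. This is the set of contents that take each entering state to the corresponding leaving state. Also, the blocks are independent once the tags $\alpha$ are fixed.

Let $c_{j,i}$ be the expected squared Hellinger distance between the laws of $\Pi$ with and without the single substitution $(j,i)$. Both laws are conditioned on all tags, including the new one, and the expectation is over the tags.

LEMMA 4.1. *For every $j\le m$, $\sum_ic_{j,i}\le200PW$.*

*Proof.* We show first that adding an old observation to the block has little effect. We then show that the algorithm can hardly tell an old observation from a new one.

Generate block $j$ from the slots in $I\cap J$, where $I$ and $J$ are independent uniform subsets of $[N]$. Fix a slot $i$, and condition on the tags and on $I_i=I\setminus\{i\}$. Let $p$ be the law of $\Pi$ when block $j$ consists of the slots in $I_i\cap J$. Let $p^o$ be the law when an observation $o$ is added to that block. Put

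$$\mu_i=\mathsf E\,H^2(p,p^{o_i}),\qquad\nu_i=\mathsf E\,H^2(p,p^{o'_i}).$$

Under this conditioning the null law is $\frac34p+\frac14p^{o_i}$, and the substituted law is $p^{o'_i}$. Convexity and the triangle inequality give

$$c_{j,i}\le\mu_i/2+2\nu_i. \tag{4.1}$$

**Old observations.** Mutual information $\mathcal I$ is taken under the null distribution, in nats. By the rectangle property, the law of $J$ given $(\alpha,I,\Pi)$ depends on $\Pi$ only through $V_j$. The indicators $J_i$ of $i\in J$ are independent, so

$$\sum_i\mathcal I(J_i;\Pi\mid\alpha,I)\le\mathcal I(J;\Pi\mid\alpha,I)\le2PW.$$

With probability $1/2$ we have $i\in I$, and then the fair bit $J_i$ selects between $p$ and $p^{o_i}$. Its information is the average divergence of these two laws from their midpoint, which is at least $\frac14H^2(p,p^{o_i})$. Therefore

$$\sum_i\mu_i\le16PW. \tag{4.2}$$

**Old and new tags.** Let $\alpha_I$ denote the tags of the slots in $I$, and let $\alpha'$ be a new tag. Under the null distribution conditioned on $i\notin I$, consider

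$$R_{\rm old}=(V_j,I,\alpha_I,\alpha_i),\qquad R_{\rm new}=(V_j,I,\alpha_I,\alpha').$$

Let $\omega_i$ be the squared Hellinger distance between their laws. It is at most their divergence, which equals $\mathcal I(\alpha_i;V_j\mid I,\alpha_I,\,i\notin I)$.

For fixed $I$ and $\alpha_I$, the tags outside $I$ are independent. Their individual informations with $V_j$ therefore sum to at most $2PW$. Each slot lies outside $I$ with probability $1/2$, so

$$\sum_i\omega_i\le4PW. \tag{4.3}$$

**New observations.** On the support of $p$, put $\Lambda=p^o(\pi)/p(\pi)$. By the rectangle property, the factors of all blocks other than $j$ cancel in this ratio. So $\Lambda$ is a function of $(V_j(\pi),I_i,\alpha_{I_i},o)$ alone. The same is true of

$$\chi=1-\min\{\sqrt\Lambda,\,2\}.$$

We have $\mathsf E_p(1-\sqrt\Lambda)=\frac12H^2(p,p^o)$ and $\mathsf E_p(1-\sqrt\Lambda)^2\le H^2(p,p^o)$. Also $\max\{0,z-2\}\le(z-1)^2/4$ for all real $z$. It follows that

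$$\tfrac12H^2(p,p^o)\le\mathsf E_p\,\chi\le\tfrac34H^2(p,p^o),\qquad\mathsf E_p\,\chi^2\le H^2(p,p^o).$$

Given the tags, $I_i$ and the event $i\notin I$, the null transcript has law $p$. Averaging with $o=o_i$ and with $o=o'_i$ therefore gives

$$\mathsf E\chi(R_{\rm old})\le\tfrac34\mu_i,\quad\mathsf E\chi(R_{\rm new})\ge\tfrac12\nu_i,\quad\mathsf E\chi^2(R_{\rm old})\le\mu_i,\quad\mathsf E\chi^2(R_{\rm new})\le\nu_i.$$

For any two laws $q,q'$, the Cauchy–Schwarz inequality gives

$$|\mathsf E_q\chi-\mathsf E_{q'}\chi|\le H(q,q')\sqrt{2\mathsf E_q\chi^2+2\mathsf E_{q'}\chi^2}.$$

Hence

$$\frac{\nu_i}2-\frac{3\mu_i}4\le\sqrt{2\omega_i(\mu_i+\nu_i)}\le\frac{\mu_i+\nu_i}4+2\omega_i,$$

so $\nu_i\le4\mu_i+8\omega_i$. By (4.2) and (4.3), $\sum_i\nu_i\le96PW$. Now (4.1) gives $\sum_ic_{j,i}\le8PW+192PW$. ☐

The next lemma is due to Jayram [18]. We include its short proof.

LEMMA 4.2. *Fix all tags and a set $X$ of substitutions in distinct blocks. For $X'\subseteq X$, let $p_{X'}$ be the law of $\Pi$ when exactly the substitutions in $X'$ are made. Then*

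$$H^2(p_\emptyset,p_X)\le4\sum_{z\in X}H^2(p_\emptyset,p_{\{z\}}).$$

*Proof.* For disjoint $X',X''$, the rectangle property gives $p_{X'}\,p_{X''}=p_\emptyset\,p_{X'\cup X''}$ pointwise. Hence $H^2(p_{X'},p_{X''})=H^2(p_\emptyset,p_{X'\cup X''})$.

Let $X_1,\dots,X_t$ be disjoint, with $t$ even. Since $H$ is a Euclidean distance,

$$\sum_{a<b}H^2(p_{X_a},p_{X_b})\le t\sum_aH^2(p_\emptyset,p_{X_a}).$$

A random perfect matching contains each pair with probability $1/(t-1)$. So the sets can be united in pairs while increasing $\sum_aH^2(p_\emptyset,p_{X_a})$ by a factor of at most $t/(t-1)$.

Start from the singletons, padded with empty sets so that $t$ is a power of two, and repeat. The total factor is at most $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. ☐

THEOREM 4.3. *Let $F$ be any aggregate. Consider streams of unit-weight observations without decay, with length at most $m(m+1)$, at most $2m$ distinct observations, and identifiers in $[n]\times[60m^2]$. Suppose that a randomized $P$-pass algorithm with $W$ bits returns an $\epsilon$-approximation with probability at least $2/3$ on every such stream. Then*

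$$PW\ge\frac{\kappa(F,2\epsilon,m)}{12800}.$$

*Proof.* We may assume that $\kappa>0$. Consider the event that the output is within $\epsilon$ of $F(x)$. On the null stream it has probability at least $2/3-1/30$. On the planted stream it has probability at most $1/3+1/30$, because $F(x+d)$ is more than $2\epsilon$ from $F(x)$. Fix a random string for which the gap is at least $1/4$. The two laws of the transcript then have $H^2\ge1/16$.

By convexity and Lemmas 4.2 and 4.1, the same quantity is at most

$$4\sum_{v:\,x_v>0}\frac{\mathsf E\,d_v}{x_v}\sum_{i:\,v_i=v}\frac1m\sum_{j=1}^mc_{j,i}\ \le\ \frac{800PW}\kappa.$$

Comparing the two bounds proves the theorem. ☐

## 5. Consequences.

### 5.1. The Characterization.

Consider a family of aggregates indexed by $n$. Assume that observations take $O(\log nm)$ bits, with enough identifiers for Theorem 4.3. Call a quantity *small* if it is bounded by a polynomial in $1/\epsilon$ and $\log nm$.

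COROLLARY 5.1. *Suppose that for all $0<\epsilon<1$ and all $m$, $F$ has a small linear sketch with error $\epsilon$ and failure probability $1/5$. The following are equivalent, each being required for all such $\epsilon$ and $m$.*

1. *The fractional sensitivity $\kappa(F,\epsilon,m)$ is small.*
2. *In each of (A), (B) and (C), $F$ has a duplicate-insensitive sketch with error $\epsilon$ and failure probability $1/4$, whose size is small except with probability $1/(12m)$.*
3. *On unit-weight streams with duplicates and no decay, $F$ can be $\epsilon$-approximated with probability $2/3$ in small space and a small number of passes.*

*Proof.* Theorem 3.9, with $\epsilon_1=\epsilon_2=\epsilon/2$ and $\eta=1/20$, shows that (1) implies (2). To obtain (3) from (2), run the sketch and abort if it becomes too large. The set of observations seen takes at most $m$ nonempty values, so this adds at most $1/12$ to the failure probability. Theorem 4.3, applied to the algorithm for error $\epsilon/2$ and weight $2m$, shows that (3) implies (1). ☐

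### 5.2. Bounding the Fractional Sensitivity.

PROPOSITION 5.2. *The following bounds hold.*

1. *If $F:\mathbb R^n_{\ge0}\to[0,\infty)$ is concave and error is relative, then $\kappa\le1/\epsilon$.*
2. *If $F$ is a $C$-Lipschitz function of $x/|x|$ in the $\ell_1$ norm, then $\kappa\le2C/\epsilon$.*
3. *Let $F=\|\cdot\|$ be a norm invariant under permutations and sign changes, with $\|\mathbf 1_v\|=1$. Put $\Gamma=n/\|(1,\dots,1)\|$. For relative error, $\kappa\le\Gamma/\epsilon$. If $\epsilon\le1$ and $m\ge3n$, then also $\kappa\ge\Gamma/4$.*

*With each of the three upper bounds as its constant, (1.1) also holds for real-valued $d$.*

*Proof.* By Observation 1.4, each upper bound follows once (1.1) is proved with that constant. Let $d\ge0$ be real-valued with $\mathsf E\,d\le\beta x$. We may assume that $x\ne0$.

(1) A nonnegative concave function on the orthant is nondecreasing and satisfies $F((1+\beta)x)\le(1+\beta)F(x)$. By Jensen's inequality, the nonnegative variable $F(x+d)-F(x)$ has mean at most $\beta F(x)$. It exceeds $(e^\epsilon-1)F(x)$ with probability at most $\beta/\epsilon$.

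(2) The normalized histograms of $x$ and $x+d$ are within $2|d|/|x|$ in $\ell_1$. This quantity has mean at most $2\beta$, and Markov's inequality applies.

(3) Averaging over permutations gives $|x|\le\Gamma\|x\|$. Also $0\le\|x+d\|-\|x\|\le|d|$, so this difference has mean at most $\beta\Gamma\|x\|$. Markov's inequality gives the upper bound.

For the lower bound take $x=(1,\dots,1)$ and $t=\lceil3\|x\|\rceil$, so that $t\le\min\{m,4\|x\|\}$. Each of the $n$ vectors $t\mathbf 1_v$ is sensitive at $x$. Give each of them weight $1/t$. ☐

Part (2) covers quantiles and frequent items. Part (1) covers the sum and, more generally, every optimal cost

$$F(x)=\inf_\theta\Big(c_0(\theta)+\sum_vx_v\,c_v(\theta)\Big)$$

with nonnegative coefficients. Examples are the costs of clustering, facility location, regression and minimum cut. Any linear sketch for one of these can be made duplicate-insensitive and time-decaying. The approximation ratio grows by a factor $e^\epsilon$, and the size is polynomial in $s$, $1/\epsilon$ and $\log nm$.

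Part (3) and Theorem 4.3 show that the $\ell_p$ norm, for $p\ge1$ and $\epsilon\le1/2$, needs $\Omega(n^{1-1/p}/P)$ bits under duplication. This is the exponent of [19], here without deletions. In particular, the second moment sketch of [2] has no small duplicate-insensitive counterpart.

### 5.3. Tightness.

The exponent of $\kappa$ in Theorem 3.9 cannot be lowered. The sum $|x|$ has an exact linear sketch with $s=O(\log m)$, and $\kappa\le1/\epsilon$. With duplicates it is the distinct counting problem, which needs $\Omega(1/\epsilon^2)$ bits already for $m=O(1/\epsilon^2)$ [17, 27].

The exponent in Theorem 4.3 cannot be raised. The exact sum, under the discrete metric, has $\kappa=m$. It can be computed by storing all distinct observations.

Linearity cannot be dropped in setting (C). The largest value present has a composable sketch of $O(\log n)$ bits, and its fractional sensitivity is zero. Reporting it exactly over all sliding windows needs $\Omega(n)$ bits (compare [13]). Indeed, if value $v$ carries timestamp $n-v$, then a window query reveals whether any chosen $v$ is present.

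## 6. Concluding Remarks.

For aggregates with small linear sketches, the space needed to tolerate duplicates is determined, up to a polynomial, by fractional sensitivity. When that parameter is small, one construction provides duplicate-insensitivity together with merging, asynchrony and time decay.

The factor $s^4$ is probably not optimal, and a nearly linear dependence would make the conversion useful for graph sketches. It also remains open whether the conversion can work with limited independence, and whether it extends to mergeable summaries whose state depends on the order of the input.
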